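# On symmetric set functions that are far from submodular

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rizzi extended Queyranne's algorithm for symmetric submodular functions to monotone and consistent maps. The extension uses only the order of the values, and all of Rizzi's examples are nondecreasing transforms of crossing submodular functions. This leaves open whether the extension is more than a change of scale. We show that it is. The restrictions of these maps to the bipartitions separating two fixed elements are, up to order, exactly the weakly quasisubmodular functions. For large $n$, some of them are not even the minimum of fewer than $1.014^n$ rescaled submodular functions. The proof uses the cap set theorem. Moreover, no finite list of comparison axioms valid for graphs forces a map to give a rescaled submodular function.

**Key words:** consistent maps, quasisubmodular functions, uncrossing, cap sets.

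## Main Section

Throughout, $V$ is a finite set. Following [12], a *map on* $V$ assigns a real number $d(S,T)=d(T,S)$ to any two disjoint subsets of $V$. It is *monotone* if enlarging $S$ or $T$ never decreases the value. It is *consistent* if, for all pairwise disjoint $A,B,W$,

$$d(A,W)\ge d(B,W)\quad\Longrightarrow\quad d(A,W\cup B)\ge d(B,W\cup A).$$

We call $d$ *strictly consistent* if the converse implication also holds. The *cut function* of $d$ is $f(S)=d(S,V\setminus S)$. The basic example is a *graph map*, where $d(S,T)$ is the total weight of the edges between $S$ and $T$ in a graph with positive weights. Graph maps are monotone and strictly consistent.

Rizzi [12] proved that the max-back algorithm of [10, 11] minimizes the cut function of every monotone and consistent map over the nonempty proper subsets of $V$. Applying a strictly increasing function to $d$ changes neither the axioms nor the run of the algorithm. So the two frameworks should be compared up to rescaling.

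Fix distinct $s,t\in V$ and let $U=V\setminus\{s,t\}$. We write $Z+s$ for $Z\cup\{s\}$. The *rooted function* of $d$ is the function $Z\mapsto f(Z+s)$ on $2^U$. A function on $2^U$ is *rescaled submodular* if it equals $\varphi\circ F$, with $F$ submodular and $\varphi$ nondecreasing. If $f$ is a nondecreasing transform of a submodular or crossing submodular function, then its rooted function is rescaled submodular. Our negative results on rooted functions therefore apply to cut functions too.

Let $g$ be a real function on $2^U$. We say that $g$ is *quasisubmodular* [8] if, whenever $S\subseteq S'\subseteq U\setminus Q$,

$$\operatorname{sgn}\big(g(S'\cup Q)-g(S')\big)\le \operatorname{sgn}\big(g(S\cup Q)-g(S)\big).$$

We say that $g$ is *weakly quasisubmodular* if, for the same sets,

$$g(S\cup Q)<g(S)\quad\Longrightarrow\quad g(S'\cup Q)\le g(S').$$

Terminology varies: the second condition is (Q3) of [5], and also appears in [9]. Two functions are *order equivalent* if they order all pairs of sets in the same way, ties included.

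**Theorem 1** *A function on $2^U$ is order equivalent to the rooted function of a monotone and consistent map if and only if it is weakly quasisubmodular. It is order equivalent to the rooted function of a monotone and strictly consistent map if and only if it is quasisubmodular.*

A pointwise minimum of a few functions can be minimized one function at a time. Our main result shows that even this operation does not lead from submodular functions to Rizzi's class.

**Theorem 2** *For every sufficiently large $n$ there is a monotone and strictly consistent map on $n$ elements with a rooted function that is not the pointwise minimum of fewer than $1.014^n$ rescaled submodular functions.*

One might hope to recover submodularity by adding axioms like consistency. Finitely many cannot suffice.

**Theorem 3** *For every $m$ there is a monotone and strictly consistent map $d$ such that:*

*(i) any $m$ comparisons between values of $d$ have the same outcomes ($<$, $=$ or $>$) in some graph map on the same set;*

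*(ii) a rooted function of $d$ is not rescaled submodular.*

We begin with Theorem 1, which reduces Theorem 2 to constructing a function of one argument.

*Proof of Theorem 1:* Let $g$ be the rooted function of a monotone and consistent map $d$, and let $S\subseteq S'\subseteq U\setminus Q$. Let $T$ and $T'$ be the complements in $V$ of $(S+s)\cup Q$ and $(S'+s)\cup Q$. Then $T'\subseteq T$, and

$$g(S)=d(S+s,\,Q\cup T),\qquad g(S\cup Q)=d(T,\,Q\cup(S+s)).$$

By monotonicity,

$$d(T',Q)-d(S'+s,Q)\ \le\ d(T,Q)-d(S+s,Q). \tag{1}$$

If $g(S\cup Q)<g(S)$, then the right side of (1) is negative by consistency. Hence so is the left side, and consistency gives $g(S'\cup Q)\le g(S')$. If $d$ is strictly consistent, the two sides of (1) have the signs of $g(S'\cup Q)-g(S')$ and $g(S\cup Q)-g(S)$. This proves necessity in both statements.

For sufficiency, rescale $g$ by a strictly increasing function so that $0<g<1$. For disjoint $S,Q\subseteq U$ we define $\sigma(S,Q)$ as follows.

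- In the quasisubmodular case, $\sigma(S,Q)=\operatorname{sgn}(g(S)-g(S\cup Q))$.
- In the weak case, $\sigma(S,Q)=1$ if $g(S_0\cup Q)<g(S_0)$ for some $S_0\subseteq S$, and $\sigma(S,Q)=-1$ otherwise.

In both cases $\sigma$ is nondecreasing in $S$, and

$$\sigma(S,Q)\ge0\ \Rightarrow\ g(S)\ge g(S\cup Q),\qquad \sigma(S,Q)\le0\ \Rightarrow\ g(S)\le g(S\cup Q). \tag{2}$$

Give the elements of $U$ the weights $3,6,12,\ldots$, and let $p(Q)$ be the weight of $Q$. The weights of distinct sets differ by at least 3. Put $K=p(U)+2$. Let $d$ vanish on the pairs with an empty side and on the pairs contained in $U$. On the remaining pairs define, for $S,T,Q\subseteq U$ and $Q\ne\emptyset$,

$$\begin{aligned}
d(S+s,\,Q)&=p(Q)+\sigma(S,Q),\\
d(S+t,\,Q)&=p(Q),\\
d(S+s+t,\,Q)&=p(Q)+1,\\
d(S+s,\,T+t)&=K+p(S\cup T)+g(S).
\end{aligned}$$

To check monotonicity, add one element to one side of a pair. All values are nonnegative, so we may assume that the pair is one of those displayed. Adding an element of $U$ to $Q$, or to either side in the last line, increases the term $p$ by at least 3. The other term drops by at most 2. Adding an element of $U$ to $S$ in the first three lines cannot decrease the value, since $\sigma$ is nondecreasing. Adding a terminal to one of the first two lines leads either to the third line with the same $Q$ or to the last line. In neither case does the value decrease.

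To check consistency, put

$$\Delta=d(A,W)-d(B,W),\qquad \Delta'=d(A,W\cup B)-d(B,W\cup A).$$

If one of $A,B,W$ is empty, then $\Delta=\Delta'$. Otherwise, up to exchanging $A$ and $B$, there are three cases.

1. *Neither $A$ nor $B$ contains a terminal.* If $W$ contains none, then $\Delta=\Delta'=0$. Otherwise $\Delta$ and $\Delta'$ are both within 2 of $p(A)-p(B)$, so both have its sign.
2. *$A$ contains a terminal and $B$ does not.* If $W$ contains none, then $\Delta\ge p(W)-1>0$ and $\Delta'\ge p(W)-2>0$. Otherwise the first term of each difference exceeds $K$ and the second is less than $K$, so again both differences are positive.
3. *$A=S+s$ and $B=T+t$.* Then $\Delta=\sigma(S,W)$ and $\Delta'=g(S)-g(S\cup W)$.

By (2), $d$ is consistent. In the quasisubmodular case $\Delta$ and $\Delta'$ always have the same sign, so $d$ is strictly consistent. Its rooted function is $K+p(U)+g$. $\square$

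The obstruction behind Theorem 2 comes from uncrossing three sets. Given $Z_1,Z_2,Z_3$, their *level sets* are $L_1\supseteq L_2\supseteq L_3$, where $L_i$ consists of the elements that lie in at least $i$ of the three.

**Lemma 1** *If $g$ is rescaled submodular, then $\min_i g(L_i)\le\max_i g(Z_i)$.*

*Proof:* Let $g=\varphi\circ F$. Apply the submodular inequality to $Z_1$ and $Z_2$, then to $Z_1\cup Z_2$ and $Z_3$, and finally to $Z_1\cap Z_2$ and $(Z_1\cup Z_2)\cap Z_3$. This gives $\sum_i F(L_i)\le\sum_i F(Z_i)$. Hence $\min_i F(L_i)\le\max_i F(Z_i)$, and we apply $\varphi$. $\square$

A *line* in $\mathbb F_3^k$ is a set of three distinct points with sum zero. In each coordinate the points of a line are all equal or all different, and the second case occurs at least once. We use the following theorem of Ellenberg and Gijswijt [3], whose proof builds on the method of Croot, Lev and Pach.

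> *A subset of $\mathbb F_3^k$ containing no line has $O(2.756^k)$ elements.*

The next lemma, proved below, gives a quasisubmodular function that violates the conclusion of Lemma 1 on every line at once.

**Lemma 2** *For every $k\ge1$ there are a quasisubmodular function $g$ on $6k$ elements, a number $\tau$, and sets $Z_x$ for $x\in\mathbb F_3^k$, such that:*

*(i) $g(Z_x)=\tau$ for every $x$;*

*(ii) for every line $\{x,x',x''\}$, all three level sets of $Z_x,Z_{x'},Z_{x''}$ have value greater than $\tau$.*

*Proof of Theorem 2:* Apply Lemma 2 with $k=\lfloor (n-2)/6\rfloor$. Add elements on which $g$ does not depend until $|U|=n-2$. This preserves quasisubmodularity. Properties (i) and (ii) depend only on the order of the values. By Theorem 1 we may therefore assume that $g$ is the rooted function of a monotone and strictly consistent map on $n$ elements.

Suppose $g=\min(g_1,\ldots,g_q)$, with every $g_r$ rescaled submodular. By (i), the sets

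$$C_r=\{x\in\mathbb F_3^k: g_r(Z_x)=\tau\}$$

cover $\mathbb F_3^k$. If $C_r$ contained a line, Lemma 1 would give a corresponding level set $L$ with $g(L)\le g_r(L)\le\tau$, contrary to (ii). Thus $|C_r|=O(2.756^k)$ for every $r$, and $q=\Omega((3/2.756)^k)$. Since $(3/2.756)^{1/6}>1.0142$, the theorem follows. $\square$

The idea for Lemma 2 is to start from a modular function with few ties. A small perturbation then needs decreasing increments only along the sets of weight zero.

*Proof of Lemma 2:* Consider first the six elements $G=\{a_0,a_1,a_2,b_0,b_1,b_2\}$, with weights

$$w(a_0)=w(b_0)=1,\qquad w(a_1)=w(b_1)=3,\qquad w(a_2)=w(b_2)=-4.$$

Every subset has weight between $-8$ and $8$. A subset with $c_i$ elements in $\{a_i,b_i\}$ has weight $(c_0-c_2)+3(c_1-c_2)$. Since $|c_0-c_2|\le2$, this vanishes only when $c_0=c_1=c_2$. So the sets of weight zero are $\emptyset$, $G$, and the eight *transversals*, which contain one element of each pair.

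Let $B=\{b_0,b_1,b_2\}$, and let $A_i$ be obtained from $B$ by replacing $b_i$ with $a_i$. The level sets of $A_0,A_1,A_2$ are $G$, $B$ and $\emptyset$. For $Z\subseteq G$ define

$$h(Z)=\begin{cases}0&\text{if }Z=B,\\ |Z\setminus B|-|Z\cap B|&\text{otherwise.}\end{cases}$$

Thus $h$ is a modular function raised by 3 at the single set $B$. We have $|h|\le3$ and

$$h(A_0)=h(A_1)=h(A_2)=-1,\qquad h(\emptyset)=h(B)=h(G)=0. \tag{3}$$

We claim that

$$w(Q)=0\quad\Longrightarrow\quad h(S\cup Q)-h(S)\ \text{ is nonincreasing in }S\subseteq G\setminus Q. \tag{4}$$

This is trivial for $Q=\emptyset$ and $Q=G$, so let $Q$ be a transversal. The increment in (4) equals that of the modular function, unless $S\cup Q=B$ or $S=B$. If $S\cup Q=B$, then $S=\emptyset$, so the increment is raised at the smallest possible $S$. If $S=B$, then $S=G\setminus Q$, so the increment is lowered at the largest possible $S$. This proves (4).

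Now let $U$ consist of $k$ disjoint copies of $G$, and let $Z^j$ denote the part of $Z$ in the $j$th copy. Define

$$\bar w(Z)=\sum_{j=1}^k 9^j\,w(Z^j),\qquad g(Z)=\bar w(Z)+\frac1{7k}\sum_{j=1}^k h(Z^j).$$

We show that $g$ is quasisubmodular. Fix $Q\subseteq U$. The increment $g(S\cup Q)-g(S)$ is within $6/7$ of the integer $\bar w(Q)$. If $\bar w(Q)\neq0$, its sign is therefore independent of $S$. If $\bar w(Q)=0$, then $w(Q^j)=0$ for every $j$. Otherwise the first nonzero $w(Q^j)$ would be divisible by 9, although its absolute value is at most 8. Applying (4) in every copy, the increment is nonincreasing in $S$, and so is its sign.

For $x\in\mathbb F_3^k$ define $Z_x$ by $Z_x^j=A_{x_j}$. Then $\bar w(Z_x)=0$, and (3) gives $g(Z_x)=-1/7$. Take $\tau=-1/7$.

Finally, let $L$ be a level set of the three sets on a line. In a coordinate $j$ where the three points agree, $L^j$ is one of the $A_i$. In every other coordinate $L^j$ is $G$, $B$ or $\emptyset$, and there is at least one such coordinate. Hence $\bar w(L)=0$, and (3) gives $g(L)\ge-(k-1)/(7k)>\tau$. $\square$

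For Theorem 3 we let many graph maps vote on each comparison. They are chosen so that every vote is almost unanimous.

*Proof of Theorem 3:* Assume $m\ge3$, and let $M=2m+1$ and $[M]=\{1,\ldots,M\}$. Let $U$ consist of all pairs $(I,J)$ of subsets of $[M]$ with $|I|=|J|\in\{1,2\}$ and $\max I<\min J$. For $r\in[M]$ put

$$W_r=\{(I,J): r>\max I\},$$

$$A_r=\{(I,J): r\in I\}\ \cup\ \{(I,J): r>\max I,\ r\notin J\}.$$

The sets $W_r$ form a chain. Let $x_r$ be the incidence vector of $W_r$ minus that of $A_r$. Its entry at $(I,J)$ is $1$ if $r\in J$, is $-1$ if $r\in I$, and is $0$ otherwise.

The combination $\sum_r c_rx_r$ has entry $\sum_{r\in J}c_r-\sum_{r\in I}c_r$ at $(I,J)$. It vanishes exactly when $c$ is constant. So $\sum_r x_r=0$, and any $M-1$ of the $x_r$ are linearly independent. Let $H$ be their span, and write $x_C=\sum_{r\in C}x_r$.

Call a vector *ternary* if its entries lie in $\{-1,0,1\}$. We claim that

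$$\text{every nonzero ternary vector of }H\text{ is }\pm x_C\text{ for some }C\text{ with }1\le|C|\le2. \tag{5}$$

Let $\sum_r c_rx_r$ be ternary. The entries with $|I|=1$ show that all differences $c_j-c_i$ lie in $\{-1,0,1\}$. After subtracting a constant from $c$, the vector is $x_C=-x_{[M]\setminus C}$ for some $C$. Suppose that both $C$ and its complement have at least three elements. Exchanging them if necessary, assume that the second smallest element of $C$ precedes the second smallest element of the complement. Let $I$ be the two smallest elements of $C$, and let $J$ be the two largest elements of the complement. Then $(I,J)\in U$, and $x_C$ has entry $-2$ there, a contradiction. This proves (5).

By (5), $H$ contains no unit vector, since each such $x_C$ has at least $M-1$ nonzero entries. Choose $w$ orthogonal to $H$ such that $w\cdot z\ne0$ for each of the finitely many ternary vectors $z\notin H$. In particular, no entry of $w$ is zero.

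For each $r\in[M]$ choose $y^r$ with $y^r\cdot x_i=1$ for all $i\ne r$, and let $w^r=w+\varepsilon y^r$. Take $\varepsilon>0$ so small that $w^r\cdot z$ has the sign of $w\cdot z$ for all $r$ and all ternary $z\notin H$. For $r\notin C$ we have $w^r\cdot x_C=\varepsilon|C|$. Together with (5), this shows that

$$\text{for every ternary }z,\ \ \operatorname{sgn}(w^r\cdot z)\text{ is the same for all but at most two }r. \tag{6}$$

Form a graph on $U\cup\{s,t\}$ by joining $u$ to $t$ if $w_u>0$, and to $s$ otherwise. Let $d^r$ be the graph map in which the edge at $u$ has weight $|w^r_u|$. The rooted function of $d^r$ is $w^r(Z)$ plus a constant.

For any two pairs of disjoint sets, the difference of their values under $d^r$ is $w^r\cdot z$, for a ternary vector $z$ that does not depend on $r$. Compare the two pairs according to the majority of the maps $d^r$. By (6), at most two of these maps dissent. Since $M>2m$, any $m$ majority outcomes all hold in a single map $d^r$.

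As $m\ge3$, the majority relation is transitive. Hence it is the order of the values of some real map $d$. An instance of monotonicity or of strict consistency involves at most two comparisons, so $d$ has both properties. We have also proved (i).

Let $g$ be the rooted function of $d$. Since $w^r\cdot x_i>0$ for $r\ne i$, we have $g(A_i)<g(W_i)$ for every $i$. Suppose $g=\varphi\circ F$, with $F$ submodular and $\varphi$ nondecreasing. Then $F(A_i)<F(W_i)$ for every $i$.

Starting from $A_1,\ldots,A_M$, repeatedly replace two incomparable sets by their intersection and union. The sum of the values of $F$ does not increase. The sum of the squared cardinalities increases strictly, so the process ends in a chain. The number of sets containing each element never changes, and $\sum_r x_r=0$, so this chain is $W_1,\ldots,W_M$. Thus $\sum_i F(W_i)\le\sum_i F(A_i)$, a contradiction. $\square$

## Some Applications

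Two remarks explain the form of Theorem 2. Let $g$ be any function on $2^U$, and let $K$ be large. Then $g$ is the minimum of the $2^{|U|}$ modular functions $Z\mapsto g(A)+K|Z\triangle A|$, where $A\subseteq U$. So the theorem is best possible up to the base of the exponential. Also, $g$ is the maximum of the $|U|+1$ submodular functions $Z\mapsto g(Z)-K(|Z|-j)^2$, where $0\le j\le|U|$. So there is no analogous theorem for maxima.

Our results are structural. They do not improve the $O(n^3)$ oracle calls of Rizzi's algorithm, and they are not lower bounds on running time. In particular, the cuts used in the proof of Theorem 2 are not minimum cuts.

### Application 1 (the examples of [12])

The examples of [12] that are not crossing submodular are all of bottleneck type. Up to a change of sign, the value of a cut is the largest weight of an edge or hyperedge that crosses it.

Number the edges by nondecreasing weight, and give the $i$th edge the new weight $2^i$. The resulting cut function $F$ is symmetric and submodular. The leading binary digit of $F(S)$ identifies a heaviest edge of the cut. Hence the bottleneck function is a nondecreasing transform of $F$.

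These examples therefore do not separate the two frameworks up to rescaling. Lemma 2 with $k=1$, together with Theorem 1 and Lemma 1, separates them on eight elements.

### Application 2 (minimization by comparisons [4])

Using an ordering of Iwata and Konno [6], Fox and Woodruff [4] minimize a symmetric submodular function with $O(n^3)$ comparisons between its values. Their theorem covers all strictly increasing transforms of such functions and needs no map $d$.

By Theorem 2, it does not subsume Rizzi's theorem, even for strictly consistent maps. The same holds if the function may first be written as a minimum of subexponentially many pieces.

### Application 3 (quasisubmodular functions [8])

Milgrom and Shannon [8] introduced their condition to study monotone comparative statics. Chambers and Echenique [2] studied when an order on a lattice has a supermodular representation, and quasisupermodularity alone is known not to suffice. That is the closest earlier work to Lemma 2, which gives an exponential separation that is visible at a single threshold.

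Theorem 1 also identifies two algorithmic problems. In the strict case, each value of the constructed map requires at most two evaluations of $g$. Hence finding a minimum bipartition that separates two given elements, for monotone and strictly consistent maps, is equivalent to minimizing a quasisubmodular function. The numbers of oracle calls agree up to a factor of two. We do not decide whether polynomially many calls suffice.

### Application 4 (convex relaxations)

Say that a convex set $P\subseteq[0,1]^U$ *rounds at* $\tau$ if every $z\in P$ has a threshold set $\{u: z_u\ge\theta\}$, with $0<\theta\le1$, of value at most $\tau$. For a submodular function, the Lovász extension is convex and equals the average value of the threshold sets [1]. So its sublevel set at $\tau$ rounds at $\tau$, and contains the incidence vectors of all sets of value at most $\tau$.

For the function of Lemma 2, at least $\Omega((3/2.756)^k)$ convex sets that round at $\tau$ are needed to cover these vectors. Indeed, the threshold sets of the centroid of three incidence vectors are exactly their three level sets. By Lemma 2(ii), no such $P$ contains the vectors of all three sets on a line, and the bound of [3] applies.

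### Application 5 (axiom systems)

By a *comparison axiom* we mean a universally quantified statement about a fixed number of sets, built from set relations and a fixed number of comparisons between values of $d$. Monotonicity and consistency are examples.

Take any finite list of comparison axioms satisfied by all graph maps, and let $m$ bound the number of comparisons in each. The map of Theorem 3 satisfies the whole list, because a violated instance would also be violated in a graph map. Yet its cut function is not a nondecreasing transform of any submodular function.

The idea of breaking ties along a long linear dependence goes back to Kraft, Pratt and Seidenberg [7]. They constructed orders on subsets that satisfy de Finetti's axioms and have no additive representation. Scott and Suppes [13] used locally representable structures to rule out finite axiomatizations. The additional point in Theorem 3 is that one side of the dependence is a chain, which excludes all submodular representations as well.
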